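\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\SO}{{\rm SO}(3)}
\newcommand{\sA}{\mathsf A}
\newcommand{\sF}{\mathsf F}
\newcommand{\sH}{\mathsf H}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Robust Global Tracking of Satellite Attitude on a Circular Orbit Using Only Magnetorquers and a Magnetometer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a rigid satellite on a circular orbit whose only actuators are saturated magnetorquers and whose only sensor is a magnetometer. The inertia matrix is unknown within a given compact set, and there is an unknown constant residual dipole with a known bound below the limit of the coils. The field along the orbit is known, smooth and persistently exciting. We prove that a bounded reference motion which the coils can sustain with some margin can be tracked from every initial state, with an ultimate error proportional to sufficiently small noise and disturbance, if and only if the linearization along it is uniformly observable. Without perturbations, tracking can then be made exact after a time linear in the initial spin rate. The condition holds for inertial pointing without gravity gradient. It also holds for Earth pointing along known principal axes, with gravity gradient, on every inclined orbit in a dipole field. The proof rests on two further results: an arbitrarily short and weak coil signal reveals the angular velocity and the inertia, within known compact sets and to any accuracy, from noise-free readings with no field model; and the satellite is exactly controllable by arbitrarily weak coils.
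\end{abstract}

\section{Introduction}
Three coils and a three-axis magnetometer make up about the simplest attitude control system that a satellite can carry. Both devices are deficient in the same direction. The coils produce no torque about the magnetic field, and the magnetometer sees no rotation about it. The field turns along the orbit, which gives some hope of recovering the missing axis, but the magnetometer confuses this turning with a rotation of the body. A satellite at rest and a satellite spinning upside down can even produce identical readings for all time.

Ko, Phogat, Petit and Chang \cite{KPPC} design a tracking controller for a fully actuated rigid body under an unknown constant disturbance, using the full state. They name magnetic actuation, and the estimation of angular velocity and torque, as directions for future work. In this article we treat the two together and globally. Under a standard excitation condition on the field, we characterize the feasible references that can be tracked robustly from every initial state with coils and a magnetometer alone. The main observation is that the satellite can serve as its own Coriolis gyroscope. When the coils shake it, the response of the magnetometer contains the whole angular velocity, whatever the inertia matrix and the field may be.

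We now describe the closest earlier work. Lovera and Astolfi \cite{LA04,LA06} give almost global results for magnetic attitude control. Wi\'sniewski and Blanke \cite{WB} treat satellites under gravity gradient, and Celani \cite{Ce} proves local exponential stability under uncertain inertia. These laws use measured attitude. Petit and Sarras \cite{PS} prove global exponential detumbling for a family of b-dot type laws, which do not control attitude. Bhat \cite{Bh} proves nonlinear controllability in a periodic field, and Yang \cite{Ya} proves controllability of the Earth-pointing linearization under two conditions on the inertia. On the sensing side, magnetometer-only filters go back to \cite{PMP}. Psiaki and Oshman \cite{PO} estimate the rate and inertia corrections without a field model, by least squares and an extended Kalman filter. Magnis and Petit \cite{MP16} prove local convergence of a single-vector rate observer, for a known inertia subject to a restriction and a sufficiently exciting motion, and they estimate torques in \cite{MP17}. Combinations of such filters with magnetic controllers have been studied numerically; see the survey \cite{OR}. We know of no global convergence theorem for this equipment. General output feedback theorems such as \cite{Co94,ST} are local or semiglobal, and they assume the controllability and observability that have to be proved here. Our contributions are:
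a) global identification of angular velocity, inertia and torque by a short coil signal, and, when the field is known and turning, exact identification of the state and all parameters (Theorem \ref{thm:id});
b) exact controllability under gravity gradient in a persistently exciting field that need not be periodic (Theorem \ref{thm:steer}); and
c) a necessary and sufficient condition for robust global tracking in such a field (Theorem \ref{thm:main}).

The three theorems are proved in Sec.~\ref{sec:main}. In Sec.~\ref{sec:cases} we verify the condition for inertial pointing and Earth pointing, and show that probing cannot in general be avoided. Sec.~\ref{sec:conclusion} concludes.

\section{Main Results}\label{sec:main}
We represent attitude by a rotation matrix $R\in\SO$, and write $a^\times b=a\times b$. The equations of the satellite are
\begin{subequations}\label{plant}
\begin{align}
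\dot R&=R\,\Omega^\times,\\
J\dot\Omega&=J\Omega\times\Omega+\tau_g+(m+d)\times y+w,\\
y&=R^TB(t),\qquad \tilde y=y+v .
\end{align}
\end{subequations}
Here $\Omega$ is the body angular velocity, $J$ the symmetric positive definite inertia matrix, $B$ the field in the inertial frame, $m$ the commanded dipole, $d$ a constant residual dipole, and $\tilde y$ the reading. The noise $v$ is continuous, the disturbance torque $w$ is measurable, and $|v|,|w|\le1$. The orbit has constant angular velocity vector $n$ and unit radial vector $r\perp n$, with $\dot r=n\times r$. The gravity gradient torque and its potential are
\[
\tau_g=3|n|^2\,(R^Tr)\times J(R^Tr),\qquad U=\tfrac32|n|^2\,(R^Tr)\cdot J(R^Tr).
\]
No relation between $B$ and $n$ is assumed. Setting $n=0$ removes the gravity gradient and gives the rigid body of \cite{KPPC}.

We fix positive numbers $b_-,\bar n,b_0,b_1,\dots$ and call $(B,n,r)$ an \emph{environment} if $B$ is smooth on $\R$ and
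\[
|B|\ge b_-,\qquad |B^{(k)}|\le b_k\ \ (k\ge0),\qquad |n|\le\bar n .
\]
Time shifts of environments are environments. By the Arzel\`a--Ascoli theorem, every sequence of environments has a subsequence that converges to an environment, locally uniformly with all derivatives. We also fix a compact set $\mathcal J$ of inertia matrices. The letters $C$ and $c$ denote positive constants that may change from line to line.

The field is \emph{persistently exciting} if there are $T,\gamma>0$ such that
\begin{equation}\label{PE}
\int_t^{t+T}|B(s)\times a|^2\,ds\ge\gamma|a|^2\qquad(t\in\R,\ a\in\R^3).
\end{equation}
This is a uniform version of the averaging condition in \cite{LA04,Ce}. Put $\hat B=B/|B|$. Taking $a=\hat B(t)$ gives $\gamma\le b_0^2T^3\max_{[t,t+T]}|d\hat B/ds|^2$, and $|B\times\dot B|=|B|^2|d\hat B/ds|$. So under \eqref{PE} there is $b_*>0$ such that every closed interval of length $T$ contains a time at which
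\begin{equation}\label{turn}
|B\times\dot B|\ge b_* .
\end{equation}
We call such a time a \emph{turning time}.

Three elementary facts will be used. First,
\begin{equation}\label{ydot}
\dot y=y\times\Omega+z,\qquad z=R^T\dot B .
\end{equation}
Second, the derivative of the angular momentum $h=RJ\Omega$ is $R$ times the external torque, so it is bounded and solutions exist for all time. Third, the Jacobi function $E=\frac12\Omega\cdot J\Omega+U-n\cdot h$ satisfies
\begin{equation}\label{jacobi}
\dot E=(\Omega-R^Tn)\cdot\big((m+d)\times y+w\big),
\end{equation}
because $\dot U=\partial_tU-\Omega\cdot\tau_g$ and $\partial_tU=n\cdot R\tau_g$.

\subsection{Estimation of the State and the Parameters of a Rigid Body}
In this subsection $v=0$, and $w=\Delta$ is an unknown constant torque of any size. The unknowns form a point $p=(R,\Omega,J,d,\Delta)$ of a manifold $\mathcal P$. The uncommanded torque is $\tau_e=\tau_g+d\times y+\Delta$.

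A \emph{quantity} is a smooth function of $p$ and of the current values of $n$, $r$, $B$ and finitely many derivatives of $B$. Under a constant input $m=u$, the time derivative of a quantity $\psi$ is $X_0\psi+X_u\psi$, where $X_0$ is the time derivative under zero input and
\[
X_u=\xi_u\cdot\frac{\partial}{\partial\Omega},\qquad \xi_u=J^{-1}(u\times y).
\]

Fix an amplitude $\bar u>0$. An \emph{experiment} consists of a piecewise constant input with $|m|\le\bar u$ on an interval $[0,\delta]$, finitely many sampling times in that interval, and a smooth function $\Lambda$ of the samples of $y$. If it is started from $p$ at some time $t$, we denote the vector of samples by $Y(p)$. A quantity $\psi$ is \emph{recoverable} if for every compact $K\subset\mathcal P$ and every $\eta>0$ there is an experiment with $\delta\le\eta$ such that
\[
\|\Lambda\circ Y-\psi\|_{C^1(K)}\le\eta
\]
for all environments and starting times. Here $\psi$ is evaluated at the start, and derivatives are taken in $p$.

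The next lemma is a uniform version of the observation space construction \cite{HK}. Extracting extra outputs by a fast input is also the idea of signal injection \cite{CJ}.

\begin{lemma}\label{lem:rec}
The components of $y$ are recoverable. If $\psi$ is recoverable, so are $X_0\psi$ and $X_u\psi$ for all $u\in\R^3$. If $\psi_1,\dots,\psi_k$ are recoverable, so is $F(\psi_1,\dots,\psi_k)$, provided $F$ is smooth on an open set and, for each $K$, the values of $(\psi_1,\dots,\psi_k)$ stay in a compact subset of that set.
\end{lemma}
\begin{proof}
The first assertion is clear. Over a time $\delta$, the flow on $\mathcal P$ is the identity plus $O(\delta)$ in $C^1(K)$, uniformly over environments and over inputs with $|m|\le\bar u$. For the last assertion, we may therefore run accurate experiments for $\psi_1,\dots,\psi_k$ in succession, each chosen for a compact neighborhood of $K$, and apply $F$ multiplied by a cutoff.

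For the second assertion, let $|u|\le\bar u$ and let $s>0$ be small. Choose an experiment for $\psi$ on a compact neighborhood of $K$ with $\eta=s^2$. Run it, apply $u$ for a time $s$, and run it again. In $C^1(K)$ the two results are $\psi+O(s^2)$ and $\psi+s(X_0+X_u)\psi+O(s^2)$. Their difference divided by $s$ recovers $(X_0+X_u)\psi$. Now take $u=0$, subtract, and use linearity in $u$.
\end{proof}

Define $G=G(y)$ by $Gu=y\times\xi_u$. Then
\begin{equation}\label{G}
u'\cdot Gu=(u'\times y)\cdot J^{-1}(u\times y),
\end{equation}
so $G$ is symmetric and positive semidefinite with range $y^\perp$. Put
\[
D=(\tr J)I-2J,\qquad \alpha_0(y)=JDy,\qquad \Gamma_uW=J^{-1}(J\xi_u\times W+JW\times\xi_u).
\]
For a vector $\alpha(y)$ whose entries are polynomials in $y$, $J$ and $J^{-1}$, define another such vector by
\[
\nabla_u\alpha=\frac{\partial\alpha}{\partial y}\,Gu+\Gamma_u^T\alpha .
\]
Let $\mathcal A$ consist of $\alpha_0$ and all vectors obtained from it by repeated application of $\nabla_{e_1},\nabla_{e_2},\nabla_{e_3}$. The following lemma is the reason why no body and no motion is exceptional.

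\begin{lemma}\label{lem:span}
There are $\alpha_1,\dots,\alpha_N\in\mathcal A$ that span $\R^3$ for every $y\ne0$ and every positive definite $J$.
\end{lemma}
\begin{proof}
By Hilbert's basis theorem, finitely many members of $\mathcal A$ generate the same module over the polynomial ring as $\mathcal A$ does. It is thus enough to fix $J$ and show that $\mathcal A$ spans at each $y\neq0$.

Suppose that $W\ne0$ and $\alpha(y)\cdot W=0$ for all $\alpha\in\mathcal A$. Along the polynomial system
\[
y'=G(y)u,\qquad W'=\Gamma_uW,
\]
with $u$ constant, the $k$th derivative of $\alpha\cdot W$ is $(\nabla_u^k\alpha)\cdot W$. By analyticity, $W$ remains orthogonal to $\mathcal A$. It also remains nonzero, since its equation is linear. The fields $G(y)u$ are tangent to the spheres $|y|={\rm const}$ and span their tangent planes, so their flows act transitively on each sphere. We may therefore assume that $y$ lies along a principal axis of our choice.

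Use principal axes with $J_1\le J_2\le J_3$. Then $D_1\ge D_2\ge D_3$ and $D_2=J_1+J_3-J_2>0$. Let $y=|y|e_i$ and $\{i,j,k\}=\{1,2,3\}$. We have $\alpha_0\cdot W=|y|J_iD_iW_i$. Choosing $u$ so that $\xi_u=e_j$, we get
\begin{align*}
(\nabla_u\alpha_0)\cdot W&=(y\times e_j)\cdot JDW+Dy\cdot(Je_j\times W+JW\times e_j)\\
&=\pm|y|\big(J_kD_k+D_i(J_j-J_k)\big)W_k
=\pm\tfrac12|y|\big(2D_iD_k+D_j(D_k-D_i)\big)W_k .
\end{align*}
If $D_3>0$, take $i=3$; the last coefficient is then positive for both values of $k$. If $D_3\le0$, take $i=1$; the two coefficients are
\[
2D_1D_2+D_3(D_2-D_1)>0,\qquad 2D_1D_3+D_2(D_3-D_1)<0 .
\]
In both cases $D_i>0$. Hence $W=0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:id}
Let $K\subset\mathcal P$ be compact and let $\bar u,\eta,b_*>0$. There is an experiment of duration $0<\delta\le\eta$, with input $|m_*|\le\bar u$, that has the following properties for every environment and starting time.
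\begin{itemize}
\item[(a)] For all $p\in K$, a fixed smooth function of $Y(p)$ is within $\eta$ of $(\Omega,J,\tau_e)$. This function does not depend on the environment or on the starting time.
\item[(b)] If \eqref{turn} holds at the starting time, then $|p-p'|\le C|Y(p)-Y(p')|$ for all $p,p'\in K$, with one constant $C$.
\end{itemize}
\end{theorem}
\begin{proof}
We use Lemma \ref{lem:rec} repeatedly. Note that $\dot y=X_0y$ is recoverable.

\emph{Step 1: the inertia.} By \eqref{ydot}, $X_uX_0y=Gu$, so $G$ is recoverable. Let $F$ be a recoverable homogeneous polynomial of degree $k$ in $y$, with coefficients depending on $J$. Then $X_uX_0F=\partial_yF\cdot Gu$, and Euler's identity gives
\[
(G+yy^T)\,\partial_yF=(X_{e_i}X_0F)_{i=1}^3+kFy .
\]
The matrix on the left is positive definite, so $\partial_yF$ is recoverable. Applying this twice recovers the coefficients of the quadratic polynomials $G_{ij}(y)$. By \eqref{G} they determine $J^{-1}$ linearly. Hence $J$ and $\xi_u$ are recoverable.

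\emph{Step 2: one component of $\Omega$.} Differentiating \eqref{ydot} gives
\[
X_0^2y=y\times J^{-1}(J\Omega\times\Omega+\tau_e)+(y\times\Omega)\times\Omega+2z\times\Omega+R^T\ddot B .
\]
Apply $X_u$, write $\xi=\xi_u$, and substitute $z=\dot y-y\times\Omega$:
\begin{align*}
X_uX_0^2y-2\dot y\times\xi
&=y\times J^{-1}(J\xi\times\Omega+J\Omega\times\xi)+(y\times\xi)\times\Omega-(y\times\Omega)\times\xi\\
&=y\times J^{-1}\big(J\xi\times\Omega+J\Omega\times\xi+J(\xi\times\Omega)\big)\\
&=y\times J^{-1}(\xi\times D\Omega).
\end{align*}
The second line uses the Jacobi identity. The third uses $J\xi\times\Omega+\xi\times J\Omega+J(\xi\times\Omega)=(\tr J)\,\xi\times\Omega$. The scalar product of this Coriolis term with $u'$ is
\[
(\xi_{u'}\times\xi_u)\cdot D\Omega=\frac{(u'\times u)\cdot y}{\det J}\;\alpha_0(y)\cdot\Omega .
\]
Thus $(\alpha_0\cdot\Omega)\,y$ is recoverable, and so is $\alpha_0\cdot\Omega$.

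\emph{Step 3: all of $\Omega$.} For $\alpha\in\mathcal A$, direct differentiation gives
\[
X_uX_0(\alpha\cdot\Omega)=(\nabla_u\alpha)\cdot\Omega+\Big(\frac{\partial\alpha}{\partial y}\,\dot y\Big)\cdot\xi_u .
\]
The last term is recoverable. By induction, $\alpha\cdot\Omega$ is recoverable for all $\alpha\in\mathcal A$. Lemma \ref{lem:span} then recovers
\[
\Omega=\Big(\sum_{i=1}^N\alpha_i\alpha_i^T\Big)^{-1}\sum_{i=1}^N(\alpha_i\cdot\Omega)\,\alpha_i .
\]
So $z=\dot y-y\times\Omega$ and $\tau_e=JX_0\Omega-J\Omega\times\Omega$ are recoverable too.

\emph{Step 4: conclusion.} Enlarge $K$ to the product of $\SO$ and a compact convex set. The list
\[
\psi=\big(\Omega,\ J,\ \tau_e,\ y,\ z,\ (X_{e_i}X_0\tau_e)_{i=1}^3\big)
\]
is recoverable, and any sufficiently accurate experiment for it satisfies (a).

Under \eqref{turn}, the identity $R^T[B,\dot B,B\times\dot B]=[y,z,y\times z]$ determines $R$ from $\psi$. Next,
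\[
X_uX_0\tau_e=X_uX_0\tau_g+d\times Gu,
\]
and in a given environment the first term on the right depends only on $(t,R,J)$. Since $G$ has rank two, this determines $d$. Finally $\tau_e$ determines $\Delta$. Each step is uniformly Lipschitz, so $|p-p'|\le C_1|\psi(p)-\psi(p')|$ on $K$. Choose the experiment so accurate in $C^1(K)$ that $\Lambda\circ Y-\psi$ has Lipschitz constant at most $1/(2C_1)$. This is possible because path distance in $K$ is comparable to Euclidean distance. Then $|p-p'|\le2C_1|\Lambda(Y(p))-\Lambda(Y(p'))|$, which proves (b).
\end{proof}

Part (a) needs no excitation by the field or by the motion. It applies, for instance, to a body spinning about a constant field, which is unobservable without probing \cite[Remark 1]{MP16}.

\subsection{Steering of a Rigid Body by Arbitrarily Weak Coils}
Consider a solution $(R_*,\Omega_*)$ of \eqref{plant} with $w=0$ and total dipole $\mu(t)=m(t)+d$, and put $y_*=R_*^TB$. Write $R=R_*\exp(\theta^\times)$, $\Omega=\Omega_*+\omega$ and $x=(\theta,\omega)$. The linearization with an additional torque $f$ is
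\begin{equation}\label{lin}
\dot\theta=\omega+\theta\times\Omega_*,\qquad
J\dot\omega=J\omega\times\Omega_*+J\Omega_*\times\omega+S\theta+f,
\end{equation}
where $S\theta$ is the variation of $\tau=\tau_g+\mu\times y$. For an additional dipole $u$ we have $f=u\times y_*$, and we write \eqref{lin} as $\dot x=\sA x+\sF u$, with transition matrix $\Phi$. The variation of $y$ is $\sH x=y_*\times\theta$. Solutions with $f=0$ are called \emph{free variations}.

The next lemma is the known duality between observability and controllability of Hamiltonian systems \cite{vdS}, in the form that we need. Define
\[
\sigma_t(x_1,x_2)=\theta_1\cdot J\omega_2-\theta_2\cdot J\omega_1+J\Omega_*(t)\cdot(\theta_1\times\theta_2).
\]

\begin{lemma}\label{lem:dual}
If $x_1$ is a free variation and $x_2$ solves \eqref{lin}, then $\frac{d}{dt}\sigma_t(x_1,x_2)=\theta_1\cdot f$. If all free variations satisfy $\int_a^b|\sH x|^2\,dt\ge\gamma_1|x(a)|^2$, then
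\begin{equation}\label{gram}
\int_a^b\Phi(b,s)\sF\sF^T\Phi(b,s)^T\,ds\ge c\,\gamma_1I .
\end{equation}
The constant $c$ is uniform over $J\in\mathcal J$, over environments, and over bounded $b-a$, $\Omega_*$ and $\mu$.
\end{lemma}
\begin{proof}
The derivative of each of $\theta_i$, $J\omega_i$ and $J\Omega_*$ contains its cross product with $\Omega_*$. These terms cancel in $\dot\sigma$ by rotation invariance. The terms $\omega_1\cdot J\omega_2$ cancel by symmetry, and the triple products containing $J\Omega_*$ and an $\omega_i$ cancel in pairs. What remains is
\[
\dot\sigma=\theta_1\cdot S\theta_2-\theta_2\cdot S\theta_1+\tau\cdot(\theta_1\times\theta_2)+\theta_1\cdot f .
\]
Let $L_\theta$ be differentiation along $R\mapsto R\theta^\times$, and let $V=U-\mu\cdot y$. Then $\theta\cdot\tau=-L_\theta V$, so
\[
\theta_1\cdot S\theta_2-\theta_2\cdot S\theta_1=[L_{\theta_1},L_{\theta_2}]V=L_{\theta_1\times\theta_2}V=-\tau\cdot(\theta_1\times\theta_2).
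\]
This proves the first assertion.

The form $\sigma_b$ is uniformly nondegenerate. So each $\lambda\in\R^6$ satisfies $\lambda^T=\sigma_b(x(b),\cdot)$ for a free variation $x$ with $|x(a)|\ge c|\lambda|$. By the first assertion,
\[
\lambda^T\Phi(b,s)\sF u=\sigma_s(x(s),\sF u)=\theta\cdot(u\times y_*)=u\cdot\sH x(s).
\]
The quadratic form of \eqref{gram} at $\lambda$ therefore equals $\int_a^b|\sH x|^2$.
\end{proof}

The linearization along an unforced motion need not be controllable. As in Coron's return method \cite{Co92}, we linearize along a forced motion instead. Theorem \ref{thm:id} supplies one input that works for all states.

\begin{lemma}\label{lem:local}
Let $d=w=0$, let $K_0$ be a compact set of states $(R,\Omega)$, and let $\bar u,\eta>0$. There are an input $m_*$ of duration $0<\delta\le\eta$ and a radius $\varrho>0$ with the following property. For every environment, turning time $t$, $J\in\mathcal J$ and initial state in $K_0$, there are inputs $|m^\lambda|\le\bar u$, affine in $\lambda$ in a ball about $0\in\R^6$, with $m^0=m_*$, such that the map from $\lambda$ to the state at time $t+\delta$ is a diffeomorphism onto its image. The image contains the ball of radius $\varrho$ about the state reached by $m_*$.
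\end{lemma}
\begin{proof}
Apply Theorem \ref{thm:id} with amplitude $\bar u/2$ to a compact neighborhood of $K_0\times\mathcal J\times\{0\}\times\{0\}$. Differentiating (b) shows that every free variation along the probed motion has $|\sH x|\ge c|x(t)|$ at some sampling time. The Lipschitz constant of $\sH x$ in time is at most $C|x(t)|$, so $\int_t^{t+\delta}|\sH x|^2\ge c|x(t)|^2$.

Put $m^\lambda=m_*+\sF^T\Phi(t+\delta,\cdot)^T\lambda$. The derivative of the endpoint at $\lambda=0$ is the matrix \eqref{gram}, and the second derivatives are uniformly bounded. The inverse function theorem gives the result with uniform radii.
\end{proof}

For autonomous or periodic conservative systems, controllability is usually deduced from recurrence \cite{Lo,Bh}. Since $B$ need not be recurrent, we use the growth of the volume of the reachable set instead. Volume arguments appear in \cite{BIN} for fully actuated motion in an incompressible flow.

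\begin{theorem}\label{thm:steer}
Assume \eqref{PE} and $d=w=0$. For all $\bar u,\rho>0$ there is $T_*>0$ such that, for every $t\in\R$ and $J\in\mathcal J$, any state with $|\Omega|\le\rho$ at time $t$ can be steered to any other such state at time $t+T_*$ by a measurable input with $|m|\le\bar u$.
\end{theorem}
\begin{proof}
For every open-loop input, the flow preserves the product of Haar measure and Lebesgue measure on $\SO\times\R^3$. Indeed, the kinematics and the Euler term are divergence free, and the torques do not depend on $\Omega$.

Let $\Sigma_j(s)=\{E(s,\cdot)<E_0+j\}$, where $E_0$ is so large that $\Sigma_0(s)\supset\{|\Omega|\le\rho\}$ for all $s$ and $J$. These open sets are uniformly bounded. They are connected, because their fibers are convex and contain $\Omega=0$. By \eqref{jacobi}, the unforced flow carries $\Sigma_j(s)$ onto $\Sigma_j(s')$.

Apply Lemma \ref{lem:local} with $K_0$ containing every $\Sigma_6(s)$. Take $\eta$ so small that $E$ changes by less than $1$ in time $\eta$ along any motion with $|m|\le\bar u$ that meets $\Sigma_5$. Decrease $\varrho$ so that the $\varrho$-neighborhood of $\Sigma_1$ lies in $\Sigma_2$. Choose turning times $t_1\in[t,t+T]$ and $t_{k+1}\in[t_k+\delta,t_k+\delta+T]$.

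Let $A(s)$ be the set reachable at time $s$ from the initial state. It is compact by Filippov's theorem. Since zero input is allowed, $\vol(A(s)\cap\Sigma_j(s))$ is nondecreasing in $s$. Lemma \ref{lem:local} at $t_1$ gives
\begin{equation}\label{mass}
\vol(A(s)\cap\Sigma_2(s))\ge c_0>0\qquad(s\ge t_1+\delta).
\end{equation}
Put $g(s)=\vol(A(s)\cap\Sigma_4(s))$.

\emph{Claim.} For each $\epsilon>0$ there is $\epsilon'>0$, independent of $t$, $J$, the initial state and $k\ge2$, such that if $g(t_k+\delta)-g(t_k)\le\epsilon'$, then every point of $\Sigma_1(t_k)$ is within $\epsilon$ of $A(t_k)$.

Suppose not. Take a sequence of counterexamples with $\epsilon'\to0$, and shift time in each so that $t_k=0$. Pass to a subsequence along which the environments, the inertia matrices and the missed points converge, and the indicator functions of $A(0)$ converge weak-$*$ in $L^\infty$ to some $f$. For the limit data, $0$ is a turning time, $\int_{\Sigma_2(0)}f\ge c_0$ by \eqref{mass}, and $f=0$ near some point of $\Sigma_2(0)$. We reach a contradiction by showing that $f$ is constant on $\Sigma_2(0)$.

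Let $\Psi_u^s$ be the flow from $0$ to $s$ under an input $|u|\le\bar u$, followed by the unforced flow from $s$ back to $0$. It preserves volume. It is the flow of the vector field $Z_{s,u(s)}$, the pullback of $X_{u(s)}$ by the unforced flow, which is linear in $u(s)$.

In each counterexample, let $A'$ be $A(\delta)$ carried back to time $0$ by the unforced flow. Then $A'$ contains both $A(0)$ and $\Psi_u^\delta(A(0))$, and $\vol((A'\setminus A(0))\cap\Sigma_4(0))\le\epsilon'$. For a smooth $\varphi\ge0$ with compact support in $\Sigma_4(0)$, it follows that
\[
\int_{A(0)}\varphi\circ\Psi_u^\delta\le\int_{A'}\varphi\le\int_{A(0)}\varphi+\epsilon'\max\varphi .
\]
In the limit, $\int f\,(\varphi\circ\Psi_u^\delta)\le\int f\varphi$, with equality at $u=0$. So the first variation at $u=0$ vanishes, that is, $\int_0^\delta\!\int f\,Z_{s,u(s)}\varphi\,ds=0$ for all inputs $u$. By continuity in $s$,
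\begin{equation}\label{weak}
\int f\,Z_{s,u}\varphi=0\qquad(0\le s\le\delta,\ u\in\R^3).
\end{equation}
By linearity this holds for test functions of either sign in $\Sigma_4(0)$.

If $\varphi$ is supported in $\Sigma_3(0)$, then $\varphi_s=\varphi\circ(\Psi_u^s)^{-1}$ is supported in $\Sigma_4(0)$ and satisfies $\partial_s\varphi_s=-Z_{s,u(s)}\varphi_s$. By \eqref{weak}, $\int f\varphi_s$ is constant. Hence, for every input $|u|\le\bar u$,
\[
f\circ\Psi_u^\delta=f\quad\text{almost everywhere on }\Sigma_3(0).
\]
Let $\zeta'\in\Sigma_2(0)$. Then $\zeta'=\Psi_{m_*}^\delta(\zeta)$ for some $\zeta\in\Sigma_3(0)$. Take the family $m^\lambda$ of Lemma \ref{lem:local} at $\zeta$. For all $\zeta_1$ near $\zeta$, the map $\lambda\mapsto\Psi^\delta_{m^\lambda}(\zeta_1)$ takes a neighborhood of $0$ diffeomorphically onto a neighborhood of $\zeta'$. By Fubini's theorem, one such $\zeta_1$ satisfies $f(\Psi^\delta_{m^\lambda}(\zeta_1))=f(\zeta_1)$ for almost all $\lambda$. Thus $f$ is almost everywhere constant near $\zeta'$. As $\Sigma_2(0)$ is connected, the claim follows.

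Choose $\epsilon$ so small that, under $m_*$, a point of $\Sigma_1$ and a point within $\epsilon$ of it end less than $\varrho$ apart. Since $g$ is nondecreasing and uniformly bounded, the hypothesis of the claim holds for some $2\le k\le3+C/\epsilon'$. Any $\zeta'\in\Sigma_0(t_k+\delta)$ is the image under $m_*$ of a point of $\Sigma_1(t_k)$. It is therefore within $\varrho$ of the image of a point of $A(t_k)$, and by Lemma \ref{lem:local} it lies in $A(t_k+\delta)$. So $A(s)\supset\Sigma_0(s)$ at $s=t_k+\delta$, and by zero input at all later times. Since $t_k+\delta-t$ is uniformly bounded, the theorem follows.
\end{proof}

\subsection{Robust Global Tracking from Magnetometer Readings}
From now on $J\in\mathcal J$ and $|d|\le\bar d$ are unknown, and the coils are limited by $|m|\le\bar m$, where $\bar m>\bar d$. A \emph{controller} started at time $t_0$ is a causal rule that produces such an input from the readings $\tilde y$, and for which closed-loop solutions exist for all $t\ge t_0$. It may use the time, the environment, the reference, $\mathcal J$ and $\bar d$. Estimates are required along every closed-loop solution, on its interval of definition. Put
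\[
\nu(t)=\sup_{t_0\le s\le t}\max\{|v(s)|,|w(s)|\}.
\]

Theorems \ref{thm:id} and \ref{thm:steer} need a bound on $\Omega$. We obtain one from the following rule, which dissipates energy in the manner of a hysteresis rod. Store a reading $\bar y$, initially $\tilde y(t_0)$, and apply
\begin{equation}\label{hyst}
m=\kappa\bar y,\qquad\kappa=\frac{\bar m}{b_0+1};\qquad\text{replace $\bar y$ by $\tilde y$ whenever }|\tilde y-\bar y|=\ell .
\end{equation}
Updates cannot accumulate, because $\tilde y$ is continuous. Divide time into consecutive windows of length $T$, and stop at the end of the first window that contains at most $N_*$ updates.

\begin{lemma}\label{lem:det}
Assume \eqref{PE}. There are $\ell,N_*,\nu_*,\rho,C>0$ such that, if $\nu\le\nu_*$, the rule stops by time $t_0+C(1+|\Omega(t_0)|)$, and $|\Omega|\le\rho$ when it stops.
\end{lemma}
\begin{proof}
Let a window $[s,s+T]$ contain $N$ updates. We first show that, for suitable $\ell$ and $\nu_*<\ell$,
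\begin{equation}\label{count}
|h(s)|\le C(N+1).
\end{equation}
We may assume that $|h(s)|$ is large. On the window $h=h(s)+O(1)$. By \eqref{PE} and the bound on $\dot B$, there is a subinterval of fixed length on which $|B\times h|\ge c_1|h|$. Cut it into pieces of length $1/|h(s)|$ and rescale each to unit length. On each piece, the motion is within $O(1/|h(s)|)$ of a torque-free motion with unit momentum $h'$, in a constant field $B'$ with $|B'|\le b_0$ and $|B'\times h'|\ge c_1$.

Along such a motion $y$ is not constant. Otherwise $\Omega\parallel y$, conservation of energy makes $\Omega$ constant, Euler's equation gives $J\Omega\parallel\Omega$, and so $h'\parallel B'$. By compactness there is $\ell>0$ such that the path of $y$ on $[0,1]$ has diameter at least $5\ell$ for all these motions. For large $|h(s)|$, the path of $\tilde y$ on each piece then has diameter greater than $2\ell$. Each piece thus has an update in its interior, which proves \eqref{count}.

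The kinetic energy $\mathcal T=\frac12\Omega\cdot J\Omega$ satisfies
\[
\dot{\mathcal T}=(m+d)\cdot(\dot y-z)-\dot U+\partial_tU+\Omega\cdot w .
\]
Between successive updates, with stored readings $\bar y$ and $\bar y'$, we have
\[
\int m\cdot\dot y\le\kappa\,\bar y\cdot(\bar y'-\bar y)+2\bar m\nu
=\frac\kappa2\big(|\bar y'|^2-|\bar y|^2-\ell^2\big)+2\bar m\nu .
\]
The squared norms telescope. The incomplete intervals at the ends of the window contribute $O(1)$, and so do the terms containing $d$, $z$ and $U$. By \eqref{count}, $\int\Omega\cdot w\le C\nu(N+1)$. For small $\nu_*$ we obtain $\mathcal T(s+T)\le\mathcal T(s)-cN+C$.

If $N>N_*$ and $N_*$ is large, then $\mathcal T(s)-\mathcal T(s+T)\ge c(N+1)\ge c'\sqrt{\mathcal T(s)}$. So $\sqrt{\mathcal T}$ drops by at least $c'/2$ over the window, and there are at most $C|\Omega(t_0)|$ such windows before the rule stops. In the last window $N\le N_*$, and \eqref{count} bounds $\Omega$.
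\end{proof}

A \emph{reference} is a curve $(R_0,\Omega_0)$ defined on $\R$, with $\dot R_0=R_0\Omega_0^\times$ and with $\Omega_0,\dot\Omega_0$ bounded and continuous. Put $y_0=R_0^TB$. The reference is \emph{admissible} if for each $J\in\mathcal J$ there is a dipole $m_0(t;J)\perp y_0$ such that
\begin{equation}\label{adm}
J\dot\Omega_0=J\Omega_0\times\Omega_0+\tau_g(t,R_0)+m_0\times y_0,\qquad
\sup_{t,J}|m_0|<\bar m-\bar d .
\end{equation}
In words, the coils can sustain it with some margin. It is \emph{regular} if the linearization along it is uniformly observable: there are $L,\gamma_0>0$ such that
\begin{equation}\label{reg}
\int_t^{t+L}|y_0\times\theta|^2\,ds\ge\gamma_0|x(t)|^2
\end{equation}
for all $t$, all $J\in\mathcal J$ and all free variations along the reference, with $\mu=m_0$. The tracking error is $e(t)=|R-R_0|+|\Omega-\Omega_0|$.

\begin{theorem}\label{thm:main}
Assume \eqref{PE}. For an admissible reference, the following are equivalent.
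\begin{itemize}
\item[(i)] The reference is regular.
\item[(ii)] There are a controller and constants $C,\nu_*>0$ such that
\[
e(t)\le C\nu(t)\quad\text{whenever }t\ge t_0+C(1+|\Omega(t_0)|)\text{ and }\nu(t)\le\nu_* .
\]
\item[(iii)] There are a controller, constants $C,\nu_*>0$, and a function $\beta$ with $\lim_{s\to\infty}\beta(\rho,s)=0$ for each $\rho$, such that
\[
e(t)\le\beta(|\Omega(t_0)|,t-t_0)+C\nu(t)\quad\text{whenever }t\ge t_0\text{ and }\nu(t)\le\nu_* .
\]
\end{itemize}
The estimates are to hold for all $t_0$, $J\in\mathcal J$, $|d|\le\bar d$, initial states and perturbations. The implication (iii)$\Rightarrow$(i) does not require \eqref{PE}.
\end{theorem}

\begin{proof}
Since $\dot h$ is bounded, (ii) implies (iii).

\medskip\noindent\emph{(i) implies (ii).} By causality we may fix the final time and regard $\nu$ as a constant. The controller has four stages.

\emph{Stage 1: slow down.} Apply the rule of Lemma \ref{lem:det}. Then wait with $m=0$ for a turning time. The wait is at most $T$, so afterwards $|\Omega|\le\rho_1$ for a constant $\rho_1$.

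\emph{Stage 2: identify.} Run the experiment of Theorem \ref{thm:id} with $\bar u=\bar m$ and
\[
K=\SO\times\{|\Omega|\le\rho_1\}\times\mathcal J\times\{|d|\le\bar d\}\times\{0\}.
\]
Let $p\in K$ consist of the true state and parameters. By Gronwall's inequality, the measured samples satisfy $|\tilde Y-Y(p)|\le C\nu$. Choose $\hat p\in K$ minimizing $|\tilde Y-Y(\hat p)|$. Then $|Y(\hat p)-Y(p)|\le2C\nu$, and Theorem \ref{thm:id}(b) gives $|\hat p-p|\le C\nu$. Propagate the estimated state to the end of the experiment, using the estimates $\hat J$ and $\hat d$.

\emph{Stage 3: steer.} Theorem \ref{thm:steer} gives an input $|u|\le\bar m-\bar d$ that takes the model with inertia $\hat J$ from the estimated state to the reference in a fixed time. Apply $m=u-\hat d$. By Gronwall's inequality, $e\le C\nu$ at the end of this stage. The elapsed time is at most $C(1+|\Omega(t_0)|)$.

\emph{Stage 4: hold.} Let $\sA,\sF,\sH,\Phi$ belong to the reference and to $\hat J$. We use the classical Gramian gains \cite{Ru}:
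\begin{align*}
P(t)&=\int_t^{t+L}\exp(2t-2s)\,\Phi(t,s)\sF\sF^T\Phi(t,s)^T\,ds,\\
Q(t)&=\int_{t-L}^t\exp(2s-2t)\,\Phi(s,t)^T\sH^T\sH\,\Phi(s,t)\,ds .
\end{align*}
By \eqref{reg} and Lemma \ref{lem:dual}, both lie between $cI$ and $CI$, uniformly in $t$ and $\hat J$. Differentiation gives
\begin{equation}\label{PQ}
\dot P\ge2P+\sA P+P\sA^T-\sF\sF^T,\qquad
\dot Q\le-2Q-\sA^TQ-Q\sA+\sH^T\sH .
\end{equation}
Starting from $\hat x=0$, apply
\begin{align*}
m&=m_0(t;\hat J)-\hat d+u,\qquad u=-\operatorname{sat}(\sF^TP^{-1}\hat x),\\
\dot{\hat x}&=\sA\hat x+\sF u+Q^{-1}\sH^T(\tilde y-y_0-\sH\hat x),
\end{align*}
where $\operatorname{sat}$ is radial saturation at the margin in \eqref{adm}. Let $x=(\theta,\omega)$ be the true error in the coordinates used for \eqref{lin}, and put $\tilde x=x-\hat x$. Near $x=\hat x=0$ the saturation is inactive, and
\[
\dot x=\sA x+\sF u+O(|x|^2+|x||u|+\nu),\qquad \tilde y-y_0=\sH x+O(|x|^2+\nu).
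\]
The errors in $\hat J$ and $\hat d$ are included in $O(\nu)$.

Put $V_1=x^TP^{-1}x$ and $V_2=\tilde x^TQ\tilde x$. For the linear part, \eqref{PQ} gives $\dot V_1\le-2V_1+C|x||\tilde x|$ and $\dot V_2\le-2V_2$. For a large fixed $k$, the function $V=V_1+kV_2$ therefore satisfies
\[
\dot V\le-V+C(V^{3/2}+\nu V^{1/2})
\]
near zero. Initially $V\le C\nu^2$. If $C'$ is large and then $\nu_*$ is small, the set $\{V\le C'\nu^2\}$ contains the initial point and is forward invariant. This proves (ii).

\medskip\noindent\emph{(iii) implies (i).} Suppose that (iii) holds and the reference is not regular. We show that a nearly invisible variation can neither grow, since the controller would miss it, nor fail to grow, since by duality the coils could not counter a disturbance along it.

Fix an integer $L\ge2$, and then a small $\epsilon>0$. Below, $C$, $C_1$, $C_2$ and $c$ are independent of $L$ and $\epsilon$, while the constants in $O_L$ may depend on $L$. Since \eqref{reg} fails, there are $J\in\mathcal J$, an interval $[a,b]$ of length $L$, and a free variation $x=(\theta,\omega)$ with $|x(a)|=1$ and $\int_a^b|y_0\times\theta|^2$ as small as we please. On this interval $\exp(-CL)\le|x|\le\exp(CL)$, and $y_0\times\theta$ has Lipschitz constant $O_L(1)$. So we can arrange that
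\begin{equation}\label{invis}
|y_0\times\theta|\le\epsilon^2\quad\text{on }[a,b].
\end{equation}
Take this $J$, take $d=0$ and $\Omega(t_0)=0$, and choose $t_0<a$ so early that $\beta(0,t-t_0)\le\epsilon^2$ for $t\ge a$.

\emph{First perturbation.} Let $(R_1,\Omega_1)$ be an unperturbed closed-loop solution, with input $m$ and output $y_1$. Its error is at most $\epsilon^2$ on $[a,b]$. Fix $s\in[a,b-1]$, and let $\chi$ be a translate of a fixed smooth step, equal to $0$ before $s$ and to $1$ after $s+1$. Put
\[
\vartheta=\frac{\chi\theta}{|x(s)|},\qquad \varpi=\frac{\chi\omega+\dot\chi\theta}{|x(s)|},
\]
so that $\dot\vartheta=\varpi+\vartheta\times\Omega_0$. Define $\Omega_2=\Omega_1+\epsilon\varpi$, and let $\dot R_2=R_2\Omega_2^\times$ with $R_2=R_1$ before $s$. Then
\[
R_2=R_1\exp(\epsilon\vartheta^\times)+O_L(\epsilon^2),
\]
and \eqref{invis} gives $y_2-y_1=O_L(\epsilon^2)$ for $y_2=R_2^TB$. The pair $(R_2,\Omega_2)$ solves \eqref{plant} with the same input $m$ and with a torque
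\[
w=\epsilon\big(J\dot\varpi-J\varpi\times\Omega_0-J\Omega_0\times\varpi-S\vartheta\big)+O_L(\epsilon^2).
\]
Here we used that $m\times(y_2-y_1)$ and the magnetic part of $\epsilon S\vartheta$ are both $O_L(\epsilon^2)$. The bracket vanishes outside $[s,s+1]$ and is bounded by $C$.

With the noise $v=y_1-y_2$ the readings of the two solutions coincide, so the second is also a closed-loop solution. Applying (iii) at time $b$ gives $\epsilon|x(b)|/|x(s)|\le C\epsilon+O_L(\epsilon^2)$. For small $\epsilon$, therefore,
\begin{equation}\label{nogrow}
|x(b)|\le C_1|x(s)|\qquad(a\le s\le b-1).
\end{equation}

\emph{Second perturbation.} Take $v=0$, $w=0$ up to time $a$, and $w=\epsilon\theta/|\theta|$ on $(a,b]$, with $w=0$ where $\theta=0$. By (iii), the closed-loop error $x'=(\theta',\omega')$ is $O(\epsilon^2)$ at $a$ and at most $C\epsilon$ on $[a,b]$. Up to $O(\epsilon^2)$, it solves \eqref{lin} with the torque $f_c+w$, where $f_c=(m-m_0)\times y$. By Lemma \ref{lem:dual},
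\begin{equation}\label{pair}
\sigma_b(x(b),x'(b))=\epsilon\int_a^b|\theta|+\int_a^b\theta\cdot f_c+O_L(\epsilon^2).
\end{equation}
By \eqref{invis}, $\theta=\lambda y_0+O(\epsilon^2)$, where $\lambda=\theta\cdot y_0/|y_0|^2$ and $\dot\lambda$ are $O_L(1)$. Since $f_c$ is bounded and orthogonal to $y$,
\[
\theta\cdot f_c=q\cdot f_c+O(\epsilon^2),\qquad q=\lambda(y_0-y).
\]
By \eqref{ydot}, both $q$ and $\dot q$ are $O_L(\epsilon)$. Also $f_c=J\dot\omega'+O(\epsilon)$. Integration by parts gives $\int_a^bq\cdot f_c=O_L(\epsilon^2)$. The left side of \eqref{pair} is at most $C\epsilon|x(b)|$, so for small $\epsilon$,
\begin{equation}\label{grow}
\int_a^b|\theta|\le C_2|x(b)| .
\end{equation}

Finally, $|\theta(s)|+|\dot\theta(s)|\ge c|x(s)|$, and $|\ddot\theta|\le C|x(s)|$ on $[s,s+1]$. Taylor's formula on a short fixed subinterval gives $\int_s^{s+1}|\theta|\ge c|x(s)|$. Summing over $s=a,a+1,\dots,b-1$ and using \eqref{nogrow} and \eqref{grow}, we get $cL\le C_1C_2$. This is false for large $L$.
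\end{proof}

\begin{remark}
If $v=w=0$, then (ii) gives exact tracking in finite time, although $J$ and $d$ are unknown. The order of the settling time is optimal: since $\dot h$ is bounded, any input needs a time at least $c|\Omega(t_0)|-C$ to remove a large initial spin.
\end{remark}

\section{Case Studies}\label{sec:cases}
We examine three cases analytically. The first is inertial pointing of the rigid body of \cite{KPPC}.

\begin{corollary}\label{cor:rest}
Let $n=0$, let $R_0$ be any constant attitude, let $\mathcal J$ be any compact set of inertia matrices, and let $\bar m>\bar d$. A controller with property (ii) exists if and only if the field satisfies \eqref{PE}.
\end{corollary}
\begin{proof}
The reference is admissible with $m_0=0$. The free variations are the affine functions $\theta$, with $\omega=\dot\theta$. If (ii) holds, then so do (iii) and \eqref{reg}, and constant variations give \eqref{PE}.

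Conversely, assume \eqref{PE}. The maximum $M$ of $|\theta|$ on an interval of length $L\ge T$ is attained at an endpoint, and $|\dot\theta|\le2M/L$. On the subinterval of length $T$ at that endpoint,
\[
\|y_0\times\theta\|_{L^2}\ge\big(\sqrt\gamma-2b_0T^{3/2}/L\big)M .
\]
For large $L$ this gives \eqref{reg}, and Theorem \ref{thm:main} applies.
\end{proof}

\begin{remark}
In contrast with \cite{KPPC}, a general constant body torque cannot be rejected exactly. In the setting of Corollary \ref{cor:rest}, let $B$ be periodic and $w=\nu a$, where $a$ is a unit vector with $a\cdot y_0\not\equiv0$. For every input, $B\cdot\dot h=\nu\,a\cdot y$. Choose a smooth $\varphi$ supported inside one period with $\int\varphi\,a\cdot y_0=1$. Then
\[
\nu\int\varphi\,a\cdot y=-\int h\cdot\frac{d}{dt}(\varphi B),
\]
so the maximum of $e$ over each period is at least $c\nu$. The linear bound in (ii) is thus optimal.
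\end{remark}

The second case is Earth pointing under gravity gradient. Let $n\ne0$, and let the columns of $R_0(t)$ be the along-track, orbit-normal and radial unit vectors. A dipole with fixed unit axis $k$ gives the field $B=B_0(k-3(k\cdot r)r)$. Scale and shift time so that $t$ is the angle from the ascending node. Then $\Omega_0=e_2$ and
\begin{equation}\label{dipole}
y_0=B_0(\sin i\cos t,\ \cos i,\ -2\sin i\sin t),
\end{equation}
where $i$ is the inclination to the magnetic equator.

\begin{corollary}\label{cor:earth}
Let $\sin i\ne0$ and $\bar m>\bar d$. Let $\mathcal J$ be any compact set of diagonal inertia matrices with $J_2\le J_1+J_3$, an inequality that every physical body satisfies. Then Earth pointing can be achieved with property (ii). The same is true in every environment with this orbit whose field is uniformly close enough to the dipole field.
\end{corollary}
\begin{proof}
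The reference is admissible with $m_0=0$. The field is periodic and $B(0)$, $B(\pi/4)$ are not parallel, so \eqref{PE} holds. By periodicity and compactness, \eqref{reg} holds with $L=2\pi$ unless some nonzero free variation has $\theta\parallel y_0$ on an interval of that length. Suppose that one does.

Put $g=J_1+J_3-J_2\ge0$. The roll and yaw components of \eqref{lin} are
\[
J_1\ddot\theta_1+g\dot\theta_3+4(J_1-g)\theta_1=0,\qquad
J_3\ddot\theta_3-g\dot\theta_1+(J_3-g)\theta_3=0 .
\]
Write $\theta=\rho(t)\,y_0/(B_0\sin i)$, so that $\theta_1=\rho\cos t$ and $\theta_3=-2\rho\sin t$ by \eqref{dipole}. Then
\begin{align}
\big(J_1\ddot\rho+(3J_1-6g)\rho\big)\cos t&=2(J_1+g)\dot\rho\sin t,\label{roll}\\
\big(-2J_3\ddot\rho+3g\rho\big)\sin t&=(4J_3+g)\dot\rho\cos t.\label{yaw}
\end{align}
Eliminating $\ddot\rho$ gives $\dot\rho=\lambda(t)\rho\sin t\cos t$, where
\[
\lambda(t)=\frac{2J_3(3J_1-6g)+3J_1g}{4J_3(J_1+g)\sin^2t+J_1(4J_3+g)\cos^2t}.
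\]
In particular $\rho$ never vanishes. Dividing \eqref{roll} by $\rho\cos t$ and using continuity, we obtain
\[
J_1\ddot\rho/\rho+3J_1-6g=2(J_1+g)\lambda\sin^2t .
\]
Now $\ddot\rho/\rho=\lambda$ where $\sin t=0$, and $\ddot\rho/\rho=-\lambda$ where $\cos t=0$. Hence
\[
-J_1\lambda(0)=3J_1-6g=(3J_1+2g)\lambda(\pi/2).
\]
Since $\lambda$ has constant sign, this forces $\lambda\equiv0$ and $g=J_1/2$. But then $\rho$ is constant and \eqref{yaw} gives $g=0$, a contradiction. So the reference is regular.

Because $m_0=0$, the free variations do not depend on $B$. Both \eqref{PE} and \eqref{reg} therefore survive uniformly small changes of the field.
\end{proof}

Corollary \ref{cor:earth} includes gravitationally unstable orientations, and coils whose torque is far below the gravity gradient torque. By Lemma \ref{lem:dual}, its proof also gives controllability of the linearization without the two inertia conditions of \cite[Theorem 3.2]{Ya}.

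The third case explains why the controller disturbs a satellite that may already be on target. Let $n=0$, $d=0$, $R_0=I$ and $B=(\cos t,\sin t,0)$, with $J$ diagonal. Corollary \ref{cor:rest} applies. However, the torque-free motion
\[
R(t)=\exp(2t\,e_3^\times)\operatorname{diag}(1,-1,-1),\qquad\Omega=-2e_3,
\]
has $R^TB=B$, so its readings are those of the reference. Suppose that a controller leaves the unperturbed satellite on the reference whenever it starts there. It then produces no torque from these readings, and the spinning motion is also a closed-loop solution. In this example, no controller can combine global convergence with Lyapunov stability from the starting time.

\section{Conclusion}\label{sec:conclusion}
On a circular orbit with a known, persistently exciting field, the only obstruction to robust global tracking of an admissible reference with coils and a magnetometer is a linear one, namely the failure of uniform observability along the reference. Weak coils, an inertia unknown within a compact set, and an unknown residual dipole below the coil limit add no further obstruction.

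The results establish what is possible, and the controller is not a flight design. Its second stage solves a nonconvex least squares problem. Its third stage uses an input whose existence is proved by compactness. We have not estimated the constants, and the tolerated noise level $\nu_*$ may be very small. Efficient probing signals, and gravity gradient on elliptic orbits, where the Jacobi function is not conserved, are left open.

\end{document}
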